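# Learning an Intersection of a Constant Number of Halfspaces with Optimal Sample Size in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an intersection of $k$ arbitrary halfspaces in $n$ dimensions can be learned to error $\epsilon\ge 2^{-n}$ from $\mathrm{poly}(k)\,n/\epsilon$ examples in time $2^{\mathrm{poly}(k)}(n^2/\epsilon)\log n$, when the examples are uniform in a ball or Gaussian. The hypothesis is itself an intersection of $k$ halfspaces. For every constant $k$, the number of examples is optimal up to a constant factor, and the running time is within a factor $O(\log n)$ of the time needed to read them. To our knowledge, no polynomial-time algorithm was known to attain this sample size even for $k=2$. The algorithm repeatedly halves its error, using first and second moments of the examples that it currently misclassifies.

## 1 Introduction

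A network of $k$ threshold units feeding an AND gate has $k(n+1)$ weights. For constant $k$, about $n/\epsilon$ random examples determine its behavior to within error $\epsilon$. Blum and Kannan [6] proved that such a network can be learned in polynomial time when its inputs are uniform in a ball. Their algorithm and its successors, however, need many more examples than this count suggests.

We ask whether efficient computation has to be paid for with extra data, and we show that for constant $k$ it does not. We make no assumption about the target. Its hyperplanes may be nearly parallel or far from the origin, and its positive region may be very thin.

### 1.1 Previous theoretical work

Baum [5] learned two halfspaces through the origin. The algorithm of Blum and Kannan [6] handles any constant number of general halfspaces. Its time and sample size are polynomials in $n/\epsilon$ of degree exponential in $k$, and its hypothesis is a decision tree. Vempala [20] reduced the degree to $O(k)$ for halfspaces through the mean of a log-concave distribution.

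For Gaussian examples, Klivans, O'Donnell and Servedio [14] obtained time $n^{O(\log k)\,\mathrm{poly}(1/\epsilon)}$. Vempala [21] showed that the directions of least variance of the positive examples reveal the relevant subspace. This gives time
$$\mathrm{poly}(n,k,1/\epsilon)+n\cdot\min\{k^{O(\log k/\epsilon^4)},(k/\epsilon)^{O(k)}\}.$$
That is the closest result to ours. Its sample size is nearly linear in $n$ but involves a higher power of $1/\epsilon$.

Diakonikolas, Kane and Stewart [12] tolerate noise in time $\mathrm{poly}(nk/\epsilon)+(k/\epsilon)^{O(k^2)}$. Diakonikolas, Iakovidis, Kane and Zarifis [10] tolerate more noise, using $n^2\,2^{\mathrm{poly}(k/\epsilon)}$ examples. Recent algorithms allow much wider families of distributions, at a cost that is quasi-polynomial in $1/\epsilon$ [9, 11] or exponential in $\sqrt n$ [18].

If time is ignored, $O((nk\log k)\log(1/\epsilon)/\epsilon)$ examples suffice [7]. Long [17] proved that $\Omega(n/\epsilon)$ are necessary for one halfspace through the origin under the uniform distribution. Such a halfspace depends only on the direction of an example, so his bound applies to both of our distributions. For one halfspace through the origin it is attained in polynomial time; see [3].

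### 1.2 Our results

**Theorem 1** *Let examples be drawn uniformly from the $n$-dimensional unit ball, or from the standard Gaussian, and labeled by an intersection of $k$ halfspaces. Given $k$ and $2^{-n}\le\epsilon\le1/2$, the algorithm of Section 4 outputs, with probability at least $9/10$, an intersection of $k$ halfspaces with error at most $\epsilon$. It uses $\mathrm{poly}(k)\,n/\epsilon$ examples. Its running time is*
$$\mathrm{poly}(k)\,\frac{n^2}{\epsilon}+n^2\log n\,\Big(k\log\frac2\epsilon\Big)^{\mathrm{poly}(k)}\;\le\;2^{\mathrm{poly}(k)}\,\frac{n^2\log n}{\epsilon}.$$

The usual repetition and validation raise the confidence to $1-\delta$ and multiply the sample size by $O(\log(1/\delta))$. In the Gaussian case, smaller $\epsilon$ can be handled by adding dummy coordinates, which replaces $n$ by $n+\log_2(1/\epsilon)$. We do not treat noisy labels, or the extension in [6] to many halfspaces whose normals have low rank.

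A feature of the target with probability $\epsilon$ changes the moments of the positive examples by roughly $\epsilon$. Measuring those moments that accurately takes about $n/\epsilon^2$ examples. We therefore use the positive examples only to get started. After that, we take moments over the *mistakes* of the current hypothesis, and we need them only to accuracy $1/\mathrm{poly}(k)$.

We prove that $\mathrm{poly}(k)\,n$ mistakes reveal $O(k)$ new directions in which the error can be halved. Refitting brings the number of halfspaces back to $k$. A round at error $e$ costs about $\mathrm{poly}(k)\,n/e$ examples, so the costs form a geometric series.

Several ideas come from earlier work. The use of low-variance directions is from [6, 21]. Enlarging a subspace by conditional moments is from [10], and halving the error by local estimates is familiar for a single halfspace [2, 3]. Our Theorem 10 is a variant of Livshyts's stability estimate for the Brascamp–Lieb inequality on a convex set [16]. We prove it by her method, which combines the weighted Reilly formula [15] with a trace inequality.

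## 2 Notation, definitions, and preliminaries

We assume $k\ge2$. The letters $C,c$ denote positive absolute constants. Time counts arithmetic operations on real numbers. The empty set and the whole space count as halfspaces.

Let $\mu=\mu_n$ be the distribution of examples. We scale the ball to radius $\sqrt{n+2}$, so that $\mu$ has identity covariance in both cases. The target is $P=\{x:w_i\cdot x\le b_i\text{ for all }i\}$, with at most $k$ unit normals $w_i$, and $f$ is its indicator. Fix a $k$-dimensional subspace $U$ containing the normals. The error of $H$ is $\mu(H\triangle P)$. The *area* of a piece of a hyperplane is the integral of the density over it.

Suppose $n\le k^{C_0}$ for an absolute constant $C_0$. Then $\log(1/\epsilon)\le\mathrm{poly}(k)$. By [7], it suffices to find an intersection consistent with $\mathrm{poly}(k)/\epsilon$ examples, and enumeration does this in time $2^{\mathrm{poly}(k)}$. We therefore assume $n>k^{C_0}$, choosing $C_0$ after all other constants.

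Let $\Pi_V$ denote projection onto a subspace $V$, and put $n'=n-\dim V$. Write
$$x=z+r(z)\,\xi,\qquad z=\Pi_Vx,\quad \xi\in V^\perp, \tag{1}$$
where $r=1$ for the Gaussian and $r(z)^2=(n+2-|z|^2)/(n'+2)$ for the ball. Then $\xi$ is independent of $z$ and has law $\mu_{n'}$. Define
$$p(z)=\Pr[x\in P\mid z],\qquad \mathcal E(V)=\mathbf E\min\{p(z),1-p(z)\}.$$
Thus $\mathcal E(V)$ is the least error of any classifier that sees only $\Pi_Vx$.

We use the following standard properties of log-concave measures; see [8].

**Fact 2**

(a) *Marginals of log-concave functions are log-concave.*

(b) *A log-concave density on the line with variance $1$ is at most $1$.*

(c) *A log-concave density on $\mathbf R^k$ is everywhere at most $\exp(k)$ times its value at the mean.*

(d) *If it has identity covariance, then $\mathrm{Var}\,F\le Ck\,\mathbf E|\nabla F|^2$ for smooth $F$.*

Also, a random variable that is at most $t$ and has density at most $M$ has mean at most $t-1/(2M)$.

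To treat both distributions together, consider $\mu_{n'}$ with $n-k\le n'\le n$, and a $k$-dimensional subspace $X\subseteq\mathbf R^{n'}$. Put $N=n'+2$ and $\beta=(n'-k)/2$. Let $\omega(x)=1-|\Pi_Xx|^2/N$ for the ball, and $\omega=1$ for the Gaussian. We call $\{\omega<2^{-16}\}$ the *rim*. The next fact is verified in the appendix.

**Fact 3**

(a) *For the ball, $\Pi_Xx$ has density proportional to $\omega^\beta$. Given $\Pi_Xx$, the remaining component has covariance $\frac{N\omega}{2\beta+2}I\preceq2I$. For both distributions this component is conditionally rotation invariant and sub-Gaussian with an absolute constant.*

(b) *The rim has measure at most $8^{-n}$. It meets any hyperplane with normal in $X$ in area at most $8^{-n}$.*

(c) *Let $v\in X$ be a unit vector. If the hyperplane $v\cdot x=t$ is not contained in the rim, its area is at most $C(1+\max\{t,0\})\Pr[v\cdot x>t]$.*

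(d) *Let $Q$ be a polyhedron whose facets have areas $A_i$ and unit normals $\nu_i$. If $\dim W\ge n/2$, then some classifier that ignores the component in $W$ has error at most $C\sum_iA_i|\Pi_W\nu_i|$ for $Q$.*

Finally, we recall the guarantee for randomized subspace iteration; see [13].

**Fact 4** *Let $A\succeq0$ be an $n\times n$ matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Apply $A^t$ to $k$ independent Gaussian vectors. With probability $1-\delta$, every unit eigenvector with eigenvalue $\lambda>\lambda_{k+1}$ is within distance $\mathrm{poly}(n/\delta)(\lambda_{k+1}/\lambda)^t$ of the span of the results.*

## 3 Finding a nearly relevant subspace

We need one procedure to get started and another to improve a hypothesis. Put $\alpha=1/(2000k^2)$. A *mistake* of $H$ is an example drawn from $\mu$ conditioned on $H\triangle P$.

**Theorem 5** *Suppose $\mu(P)\ge\epsilon/4$. From $\mathrm{poly}(k)\,n$ positive examples, in time $\mathrm{poly}(k)\,n^2\log(n/\epsilon)$, we can find with probability $0.99$ a subspace $V$ of dimension at most $k$ with $\mathcal E(V)\le\alpha\mu(P)$.*

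**Theorem 6** *Let $H$ be a given intersection of $k$ halfspaces with error $e$, where $\epsilon/4\le e\le\mu(P)/(500k^2)$. From $\mathrm{poly}(k)\,n/\delta^2$ mistakes of $H$, we can find with probability $1-\delta$ a subspace $V'$ that contains the normals of $H$ and satisfies*
$$\dim V'\le4k,\qquad \mathcal E(V')\le e/8.$$
*The time is $n^2\log n\,(k\delta^{-1}\log(2/\epsilon))^{\mathrm{poly}(k)}$.*

We derive these from three lemmas, whose proofs are in Sections 3.1 and 3.2.

Let $\Sigma$ be the covariance of the positive examples. By symmetry it preserves $U$ and equals a scalar $s$ on $U^\perp$. Let $A_i$ be the area of the $i$th facet of $P$, and put $g_i=A_iw_i/\mu(P)$ and $s'=(1+4/n)s$.

**Lemma 7** *If $\mu(P)\ge\epsilon/4$, then $c\le s\le2$ and $\Sigma\preceq s'I$. Moreover, for every $u$ and $i$,*
$$(g_i\cdot u)^2\le Ck^3\,u^T(\Sigma^{-1}-I/s')u.$$

The inverse in this bound lets us handle thin targets with only a multiplicative estimate of $\Sigma$.

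**Proof of Theorem 5.** Let $\theta=1/\mathrm{poly}(k)$ be small. The positive examples are log-concave. By [1], the empirical covariance of $Cn/\theta^2$ of them satisfies
$$(1-\theta)\Sigma\preceq\hat\Sigma\preceq(1+\theta)\Sigma$$
with probability $0.995$. In that case $\hat\Sigma$ has at most $k$ eigenvalues below $(1-\theta)s$.

Let $V_0$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalue at most $(1-2\theta)s$. For a unit vector $u\perp V_0$,
$$u^T\Sigma^{-1}u\le(1+\theta)\,u^T\hat\Sigma^{-1}u\le\frac{1+\theta}{(1-2\theta)s}.$$
Lemma 7 now gives $\mathrm{dist}(g_i,V_0)\le Ck^{3/2}(\theta+1/n)^{1/2}$.

Apply Fact 4 to $4I-\hat\Sigma$ with $t=O(\theta^{-1}\log(n/\epsilon))$. This yields a subspace $V$ within distance $\theta\epsilon$ of every unit vector in $V_0$. Multiplication by $\hat\Sigma$ is done directly from the sample, in time $\mathrm{poly}(k)\,n^2$.

Since $|g_i|\le4/\epsilon$, Fact 3(d) gives
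$$\mathcal E(V)\le C\mu(P)\sum_i\mathrm{dist}(g_i,V)\le Ck^{5/2}(\theta+1/n)^{1/2}\mu(P)\le\alpha\mu(P).\qquad\blacksquare$$

We turn to Theorem 6. Let $V$ be the span of the normals of $H$, and use the coordinates (1). Let $X\subseteq V^\perp$ be a $k$-dimensional subspace containing $\Pi_{V^\perp}U$. It is unknown to the algorithm. Let $D$ be the distribution of mistakes, and let $\sigma=f-1_H$.

A *test* is a set of the form
$$T=\{z\in V:\ a_i\cdot z+c_i\,r(z)\le d_i\ \text{ for } i=1,\dots,k\}.$$
Tests have VC dimension $O(k^2\log k)$. For every fixed $\xi$, the section $\{z:f(z,\xi)=1\}$ is a test. Define
$$b_T=\mathbf E_D[\sigma1_T(z)\,\xi],\qquad S_T=\mathbf E_D[\sigma1_T(z)\,\xi\xi^T].$$
By symmetry, $b_T\in X$ and $S_T=s_TI+R_T$, where $|s_T|\le2$ and the symmetric matrix $R_T$ has range in $X$.

Call a subspace $W\subseteq V^\perp$ *$\theta$-quiet* if $|u\cdot b_T|\le\theta$ and $|u^TR_Tu|\le\theta$ for every test $T$ and every unit vector $u\in W$.

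**Lemma 8** *For any $\theta=1/\mathrm{poly}(k)$, a $\theta$-quiet subspace of dimension at least $n-4k$ can be found with probability $1-\delta$, within the sample and time bounds of Theorem 6.*

**Lemma 9** *There is $\theta=1/\mathrm{poly}(k)$ such that, under the hypotheses of Theorem 6, every $\theta$-quiet subspace $W$ of dimension at least $n/2$ satisfies $\mathcal E(W^\perp)\le e/8$.*

Theorem 6 follows by taking $V'=W^\perp$.

### 3.1 How to find a quiet subspace

This section proves Lemma 8. Put $\theta_0=c\theta^2/k$, and draw $m=\mathrm{poly}(k)\,n/\delta^2$ mistakes. Hats denote empirical averages. Each of the constantly many events used below can be made to fail with probability at most $c\delta$.

**Estimating the moments.** Let $y=(1,\xi)$, and define
$$M_T=\mathbf E_D[\sigma1_T\,yy^T],\qquad G=\mathbf E_D[yy^T],\qquad\Gamma=I+G.$$
We claim that
$$\|\Gamma^{-1/2}(\hat M_T-M_T)\Gamma^{-1/2}\|\le\theta_0\quad\text{for all tests }T, \tag{2}$$
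and that the same bound holds for $\hat G-G$.

Write $\xi=\xi_1+\xi_2$, with $\xi_1\in X$ and $\xi_2\perp X$. Membership in $P$ and in $H$ depends only on $(z,\xi_1)$. Hence Fact 3(a) describes the conditional law of $\xi_2$ under $D$ as well. The matrix $\Gamma$ is block diagonal, and its block on $\xi_2$ is a scalar between $1$ and $3$.

Let $\zeta=\Gamma^{-1/2}(1,\xi_1)$. Then $\mathbf E_D|\zeta|^2\le k+1$ and $|\zeta|^2\le1+|\xi_1|^2$. Since $\mu_{n'}$ is sub-Gaussian,
$$\Pr_D[\,|\xi_1|^2>C(k+t)\,]\le\exp(-t)/e\qquad(t\ge0). \tag{3}$$
Splitting the expectation at $|\xi_1|^2=C(k+\log(1/e))$ gives $\mathbf E_D|\zeta|^4\le Ckn$, because $e\ge2^{-n-2}$.

For a class of sets $T$ of VC dimension $v$ and a fixed function $g$, the standard maximal inequality [19, Theorem 2.14.1] gives
$$\mathbf E\sup_T|\hat{\mathbf E}[1_Tg]-\mathbf E[1_Tg]|\le C\sqrt{v\,\mathbf Eg^2/m}.$$
Apply it to the functions $\sigma\zeta_a\zeta_b$, and to $\sigma$ times the conditional variance of a coordinate of $\xi_2$. With Markov's inequality, this controls the first diagonal block of (2) and the conditional mean of the second.

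Now condition on all sampled values of $(z,\xi_1)$. The tests and their pairwise symmetric differences induce only $m^{O(k^2)}$ subsets of the sample. The vectors $\xi_2$ are independent, centered and sub-Gaussian. Bernstein's inequality, a net of the sphere [22, Chapter 4], and a union bound over these subsets bound the remaining deviation of the second block by
$$\Delta=C\sqrt{(n+k^2\log m+\log(1/\delta))/m}.$$
This holds with or without the signs $\sigma$. The sub-Gaussian tail bound likewise bounds the off-diagonal block by $C\Delta\,(\hat{\mathbf E}|\zeta|^2)^{1/2}$, and $\hat{\mathbf E}|\zeta|^2\le Ck/\delta$ by Markov's inequality. This proves (2). Omitting $\sigma1_T$ proves the bound for $G$.

**Reducing the number of tests.** By (3), there is $K=O(k+\log(1/(\epsilon\theta_0\delta)))$ such that
$$\hat{\mathbf E}\big[(1+|\xi_1|^2)\,1\{1+|\xi_1|^2>K\}\big]\le\theta_0.$$
Choose $\mathrm{poly}(k,K,1/\theta_0,1/\delta)$ of the sampled points at random, with replacement. No new examples are needed for this. By the VC bound, two tests that agree on the chosen points disagree on at most a $\theta_0/K$ fraction of the whole sample.

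Enumerate the patterns that halfspaces in the variables $(z,r(z))$ induce on the chosen points. Taking $k$-fold intersections gives a list $\mathcal T$ containing a test for every possible pattern. Its size and construction time are $(k\delta^{-1}\log(2/\epsilon))^{\mathrm{poly}(k)}$. If $T'\in\mathcal T$ has the same pattern as $T$, then
$$\|\hat M_T-\hat M_{T'}\|\le2\hat{\mathbf E}[1_{T\triangle T'}(1+|\xi_1|^2)]+2\|\hat{\mathbf E}[1_{T\triangle T'}\xi_2\xi_2^T]\|\le C\theta_0. \tag{4}$$

**Removing the large directions.** The matrix $\hat{\mathbf E}[\xi\xi^T]$ has at most $k$ eigenvalues above $3$. Fact 4, with $O(\log(n/\delta))$ iterations, gives a subspace $W_1$ of codimension at most $k$ in $V^\perp$ on whose unit vectors this quadratic form is at most $7$.

By the estimate for $\hat G$, the form $\Gamma$ is bounded by an absolute constant on unit vectors of $\mathbf R\oplus W_1$. From now on, project all vectors and compress all matrices to $W_1$. Then $b_T$ and $R_T$ have norm at most $C$. The vector $b_T$ and the range of $R_T$ lie in $\bar X=\Pi_{W_1}X$.

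Let $\hat s_T$ be the average eigenvalue of $\hat S_T$, and put $\hat R_T=\hat S_T-\hat s_TI$. Since $R_T$ has rank at most $k$ and $k/n\le\theta_0$, (2) gives
$$|\hat b_T-b_T|+\|\hat R_T-R_T\|\le C\theta_0\quad\text{for all }T. \tag{5}$$

**Removing the remaining directions.** Keep a list of vectors, initially empty, and let $W$ be its orthogonal complement in $W_1$. Process each $T\in\mathcal T$ as follows. If $|\Pi_W\hat b_T|>\theta/4$, append $\hat b_T$. Then use the power method to find a unit vector $v$ with
$$|\Pi_W\hat R_Tv|\ge\tfrac12\|\Pi_W\hat R_T\|.$$
If the left side exceeds $\theta/4$, append $\hat R_Tv$ and repeat. Otherwise go to the next test.

The list never reaches length $2k$. Indeed, its vectors have norm at most $C$ and lie within $C\theta_0$ of $\bar X$. The matrix of its first $2k$ vectors would have $k$ singular values at most $C\sqrt k$ and the other $k$ at most $C\sqrt k\,\theta_0$. Gram–Schmidt shows that the product of the singular values is at least $(\theta/4)^{2k}$. Thus $(\theta/4)^2\le Ck\theta_0$, contrary to the choice of $\theta_0$.

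It follows that $\dim W\ge n-4k$. By (4), (5) and the stopping rule, $W$ is $\theta$-quiet.

Each run of the power method uses $O(\log(n|\mathcal T|/\delta))$ matrix–vector products, each costing $O(mn)$. There are at most $|\mathcal T|+2k$ runs. This gives the time bound. $\blacksquare$

### 3.2 Why the remaining directions can be ignored

Lemmas 7 and 9 both rest on the next theorem. It says that a direction which crosses the boundary of a convex set must lose variance. Subscripts on $\psi$ denote directional derivatives.

**Theorem 10** *Let $\psi$ be smooth on $\mathbf R^k$ or on an open ball, with $\nabla^2\psi\succeq I/2$. Let $\pi$ be the probability measure proportional to $\exp(-\psi)$ on the part of a polyhedron $Q$ in this domain. Write $\bar x$ and $\Sigma$ for its mean and covariance, and $\nu$ for the outer normal of $Q$. Boundary integrals are weighted by the density of $\pi$.*

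(a) *For every $a$, the quantity $d(a)=\mathbf E[a^T(\nabla^2\psi)^{-1}a]-a^T\Sigma a$ is nonnegative, and*
$$\int_{\partial Q}|\nu\cdot\Sigma a|\le Ck^{3/2}\sqrt{d(a)}.$$

(b) *If $|\nabla\psi|^2$ and $\|\nabla^2\psi\|$ are integrable, then for every $u$,*
$$\int_{\partial Q}(u\cdot\nu)^2\,\big((x-\bar x)\cdot\nu\big)\le4k\,(\mathbf E\psi_{uu}-\mathrm{Var}\,\psi_u).$$

**Proof.** It suffices to prove the inequalities for a smooth compact convex body inside the domain. To pass to $Q$, intersect it with a closed ball in the domain and approximate the result by smooth bodies. Boundary integrals of continuous functions of $(x,\nu)$ converge under this approximation. The integrands are nonnegative, so we may discard the spherical part of the boundary. We then let the ball grow and apply Fatou's lemma.

For a smooth function $g$ of mean zero, solve the Neumann problem
$$\Delta\phi-\nabla\psi\cdot\nabla\phi=-g,\qquad \nabla\phi\cdot\nu=0\text{ on }\partial Q.$$
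Integration by parts gives $\mathbf E[gF]=\mathbf E[\nabla\phi\cdot\nabla F]$ for smooth $F$. The weighted Reilly formula [15], whose boundary term is nonnegative by convexity, gives
$$\mathbf Eg^2\ge\mathbf E\|\nabla^2\phi\|_F^2+\mathbf E[\nabla\phi^T\nabla^2\psi\,\nabla\phi]. \tag{6}$$

If $\nabla^2\psi\succeq\kappa I$ with $\kappa\ge0$, then Fact 2(c) gives
$$\nabla\psi(x)\cdot(x-\bar x)\ge\psi(x)-\psi(\bar x)+\tfrac\kappa2|x-\bar x|^2\ge-k+\tfrac\kappa2|x-\bar x|^2.$$
So for Lipschitz $F\ge0$, the divergence theorem yields
$$\int_{\partial Q}F\,(x-\bar x)\cdot\nu\le\mathbf E\Big[\big(2k-\tfrac\kappa2|x-\bar x|^2\big)F+|\nabla F|\,|x-\bar x|\Big]. \tag{7}$$

*Part (a).* The statement is invariant under affine changes of coordinates, and this part uses only strict convexity of $\psi$. So assume $\bar x=0$ and $\Sigma=I$. Take $g=a\cdot x$ and $Y=a-\nabla\phi$. Then $\mathbf E\nabla\phi=\mathbf E[gx]=a$, so $\mathbf EY=0$. By (6),
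$$\mathbf E\|\nabla Y\|_F^2\le\mathbf E\big[2a\cdot\nabla\phi-\nabla\phi^T\nabla^2\psi\,\nabla\phi\big]-|a|^2\le d(a).$$
Fact 2(d) gives $\mathbf E|Y|^2\le Ck\,d(a)$. On the boundary, $|a\cdot\nu|=|Y\cdot\nu|\le|Y|$, and $x\cdot\nu\ge1/2$ by Fact 2(b). Now apply (7) with $F=|Y|$ and $\kappa=0$, followed by Cauchy–Schwarz.

*Part (b).* Take $g=\psi_u-\mathbf E\psi_u$ and $Y=u-\nabla\phi$. Then $\mathbf Eg^2=\mathbf E[\nabla\phi^T\nabla^2\psi\,u]$. Expanding $Y^T\nabla^2\psi\,Y$ and using (6), we obtain
$$\tfrac12\mathbf E|Y|^2+\mathbf E\|\nabla Y\|_F^2\le\mathbf E\psi_{uu}-\mathrm{Var}\,\psi_u.$$
Apply (7) with $F=|Y|^2$ and $\kappa=1/2$. Since
$$2|Y|\,\|\nabla Y\|_F\,|x-\bar x|\le\tfrac14|x-\bar x|^2|Y|^2+4\|\nabla Y\|_F^2,$$
its right side is at most $2k\,\mathbf E|Y|^2+4\,\mathbf E\|\nabla Y\|_F^2$. On the boundary $(u\cdot\nu)^2\le|Y|^2$, which proves (b). $\blacksquare$

**Proof of Lemma 7.** For the Gaussian, $s=1$. For the ball, Fact 3 applied to $U$ gives $s=N\,\mathbf E[\omega\mid P]/(2\beta+2)$. The rim holds less than half the mass of $P$, so $c\le s\le2$.

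Apply Theorem 10(a) to the projection of the positive distribution onto $U$. Its potential is $|x|^2/2$ or $-\beta\log\omega$. In either case $\mathbf E(\nabla^2\psi)^{-1}\preceq s'I$. For the ball this follows from $\nabla^2\psi\succeq\frac{2\beta}{N\omega}I$ and $\beta\ge n/4$. Therefore $\Sigma\preceq s'I$ and
$$(g_i\cdot\Sigma a)^2\le Ck^3\,a^T(s'I-\Sigma)a.$$
This extends from $a\in U$ to all $a$, since $\Sigma$ is block diagonal and $g_i\in U$.

The number $A_i/\mu(P)$ is at most the maximum density of $w_i\cdot x$ over positive examples. Hence $g_i^T\Sigma g_i\le1$ by Fact 2(b).

Write $u=\Sigma(u/s')+(I-\Sigma/s')u$, and apply these two bounds to the two terms. This gives
$$(g_i\cdot u)^2\le Ck^3\,\frac{u^T(s'I-\Sigma)u}{s'^2}+2\,u^T\Sigma^{-1}(I-\Sigma/s')^2u.$$
For $0<\lambda\le s'$, both $(s'-\lambda)/s'^2$ and $(1-\lambda/s')^2/\lambda$ are at most $1/\lambda-1/s'$. The lemma follows. $\blacksquare$

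For Lemma 9 we will apply Theorem 10 to each slice of constant $z$. We first dispose of the slices in which positive examples are rare.

**Lemma 11** *Under the hypotheses of Theorem 6, let $\eta=10^{-6}/k^2$. Then $\mathbf E[\,p(z)\,1\{p(z)<\eta\}\,]\le e/100$.*

**Proof.** Write $H=\bigcap_i\{\ell_i\le0\}$ with nonconstant affine functions $\ell_i$. Put $\Lambda=200k$, so that $\mu(H)\ge2k\Lambda e$. Choose $t_i>0$ with $\mu(H\cap\{\ell_i>-t_i\})=\Lambda e$. Let $H^+=\bigcap_i\{\ell_i\le t_i\}$.

The function $t\mapsto\mu(P\cap\{\ell_i>t\})$ is log-concave. It is at most $e$ at $0$ and at least $(\Lambda-1)e$ at $-t_i$. So it is at most $e/(\Lambda-1)$ at $t_i$. Summing over $i$ gives $\mu(P\setminus H^+)\le e/199$.

The function $F(t)=\mu\big(\bigcap_i\{\ell_i\le t\,t_i\}\big)$ is also log-concave, and $F(-1)\ge F(0)-k\Lambda e$. Hence
$$F(1)\le F(0)^2/F(-1)\le F(0)+2k\Lambda e,$$
and so $\mu(H^+\setminus P)\le401k^2e$.

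Membership in $H^+$ depends only on $z$. Also, $p<\eta$ implies $p\le2\eta(1-p)$. The expectation in the lemma is therefore at most $e/199+802\,\eta k^2e\le e/100$. $\blacksquare$

**Proof of Lemma 9.** Put $q(z)=\min\{p(z),1-p(z)\}$. Since $H$ depends only on $z$, we have $\mathbf Eq\le e$.

The slice $Q_z=\{\xi:f(z,\xi)=1\}$ is a polyhedron. Its facets lie in hyperplanes $\nu_i\cdot\xi=t_i(z)$, where the unit vectors $\nu_i\in X$ do not depend on $z$. Define $\omega$ using $X$, and let $Z(z)=\mathbf E_\xi[f\omega^2]$.

*Step 1: the variance lost in one slice.* When $p(z)>0$, let $\pi$ be the projection onto $X$ of the probability measure $f\omega^2\mu_{n'}/Z$. Its potential is $\psi=|\xi|^2/2$ for the Gaussian and $\psi=-(\beta+2)\log\omega$ for the ball. For a unit vector $u\in V^\perp$, put $u_1=\Pi_Xu$ and
$$J_z(u)=Z^2\,(\mathbf E_\pi\psi_{u_1u_1}-\mathrm{Var}_\pi\,\psi_{u_1}).$$
Put $J_z=0$ when $p(z)=0$. Theorem 10(b) shows that $J_z(u)\ge0$.

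Fix a unit vector $v\in V^\perp$ orthogonal to $X$. We claim that
$$J_z(u)=\lambda\lambda'\,Z\,\mathbf E_\xi\big[f\,((v\cdot\xi)^2-(u\cdot\xi)^2)\big]+\lambda^2\big(\mathbf E_\xi[f\omega\,u\cdot\xi]\big)^2, \tag{8}$$
where $\lambda,\lambda'\in[1/2,2]$ do not depend on $z$. For the Gaussian this is immediate, with $\lambda=\lambda'=1$. For the ball, take $\lambda=(2\beta+4)/N$ and $\lambda'=(2\beta+2)/N$. Differentiation gives
$$\omega\,\psi_{u_1}=\lambda\,u_1\cdot\xi,\qquad\omega^2(\psi_{u_1u_1}-\psi_{u_1}^2)=\lambda\omega|u_1|^2-\lambda\lambda'(u_1\cdot\xi)^2.$$
By Fact 3(a), each unit direction orthogonal to $X$ has conditional second moment $\omega/\lambda'$. Substituting proves (8).

*Step 2: averaging over slices.* Let $u\in W$. The vector $\xi$ is independent of $z$, with mean zero and identity covariance, and $H$ depends only on $z$. So for every test $T$,
$$\mathbf E[1_Tf\,u\cdot\xi]=e\,u\cdot b_T,\qquad\mathbf E\big[1_Tf\,((v\cdot\xi)^2-(u\cdot\xi)^2)\big]=-e\,u^TR_Tu.$$
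Both quantities have absolute value at most $\theta e$.

Let $T(\xi')=\{z:f(z,\xi')=1\}$. Then $Z(z)=\mathbf E_{\xi'}[\omega(\xi')^2\,1_{T(\xi')}(z)]$ is a mixture of tests with total weight at most $1$. So the first term of (8) has average at most $4\theta e$. In the same way,
$$\mathbf E_z\big(\mathbf E_\xi[f\,u\cdot\xi]\big)^2=\mathbf E_{\xi'}\Big[(u\cdot\xi')\,\mathbf E\big[1_{T(\xi')}f\,u\cdot\xi\big]\Big]\le\theta e.$$

It remains to account for the factor $\omega$ in the second term of (8). The function $(1-\omega)\,u\cdot\xi$ has mean zero and second moment at most $Ck^2/n^2$. Cauchy–Schwarz, applied on the smaller of $Q_z$ and its complement, gives
$$\big(\mathbf E_\xi[f\,(1-\omega)\,u\cdot\xi]\big)^2\le Cq(z)\,k^2/n^2.$$
Altogether,
$$\mathbf E_zJ_z(u)\le C(\theta+k^2/n^2)\,e\qquad\text{for every unit }u\in W. \tag{9}$$

*Step 3: from variance to error.* Let $\rho_i=|\Pi_W\nu_i|$, and choose a unit vector $u_i\in W$ with $u_i\cdot\nu_i=\rho_i$. Fix $z$ with $p(z)\ge\eta$. Let $a_i$ be the area of the part of facet $i$ of $Q_z$ outside the rim. Let $h_i=t_i-\nu_i\cdot\bar\xi$, where $\bar\xi$ is the mean of $\pi$. Theorem 10(b) gives
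$$Z\,a_ih_i\rho_i^2\le Ck\,J_z(u_i). \tag{10}$$

We have $Z\ge p-2\mathbf E(1-\omega)\ge\eta/2$. Under $\pi$, the variable $\nu_i\cdot\xi$ has density and second moment at most $1/Z$. Hence $h_i\ge Z/2$ and $|\nu_i\cdot\bar\xi|\le Z^{-1/2}$. It follows that $1+\max\{t_i,0\}\le C\eta^{-2}h_i$.

Every point beyond facet $i$ is negative. Fact 3(c) therefore gives
$$a_i\le C\eta^{-2}h_i(1-p)\le C\eta^{-3}h_i\,q.$$
When we combine this with (10), the distance $h_i$ cancels:
$$(a_i\rho_i)^2\le Ck\eta^{-4}\,q(z)\,J_z(u_i).$$
This cancellation is why distant hyperplanes cost no factor of $\log(1/\epsilon)$.

On slices with $p\ge\eta$, use the classifier of Fact 3(d), bounding the areas inside the rim by Fact 3(b). On the other slices, predict negative. The resulting classifier depends only on $\Pi_{W^\perp}x$. By Lemma 11, Cauchy–Schwarz and (9),
$$\mathcal E(W^\perp)\le\frac e{100}+Ck\,8^{-n}+Ck^{3/2}\eta^{-2}(\theta+k^2/n^2)^{1/2}\,e.$$
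Since $e\ge2^{-n-2}$ and $n>k^{C_0}$, this is at most $e/8$ for a suitable $\theta=1/\mathrm{poly}(k)$. $\blacksquare$

## 4 The algorithm

It remains to turn a subspace into an intersection of $k$ halfspaces. This too needs only a few mistakes.

**Lemma 12** *Let $H$ be an intersection of $k$ halfspaces with error $e\ge\epsilon/4$. Suppose we are given a subspace $V$ of dimension at most $4k$ containing its normals, and an estimate $\hat e$ with $|\hat e-e|\le\alpha e/16$. From $\mathrm{poly}(k)/\delta$ mistakes of $H$, we can find with probability $1-\delta$ an intersection of $k$ halfspaces with error at most $2\mathcal E(V)+\alpha e$. The time is $n\,(k\delta^{-1}\log(2/\epsilon))^{\mathrm{poly}(k)}$.*

**Proof.** Extend $V$ by any $k$ further dimensions to a subspace $V^+$. There is an orthogonal map $O$ that fixes $V$ pointwise and takes $U$ into $V^+$. The best classifier based on $V$ is invariant under $O$, as is $\mu$. This classifier is therefore at distance $\mathcal E(V)$ from both $P$ and $OP$. Thus $OP$ has its normals in $V^+$ and has error at most $2\mathcal E(V)$.

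Let $D$ be the distribution of mistakes of $H$. Every set $H'$ satisfies
$$\mu(H'\triangle P)=e+\mu(H\triangle H')-2e\,D(H\triangle H').$$
Intersections of $k$ halfspaces with normals in $V^+$ have VC dimension $O(k^2\log k)$. So with probability $1-\delta$, the empirical distribution $\hat D$ estimates $D(H\triangle H')$ to within $\alpha/16$ for all such $H'$. In that case
$$\mu(H\triangle H')-2\hat e\,\hat D(H\triangle H') \tag{11}$$
is within $\alpha e/4$ of $\mu(H'\triangle P)-e$.

It therefore suffices to minimize (11) to within $\alpha\epsilon/16$. Its first term involves no data, and there are only $O(k^2)$ unknowns. The appendix shows how to do this in the stated time. $\blacksquare$

We collect mistakes with a procedure $\mathrm{Check}(H,\tau,m)$, which draws $\lceil2m/\tau\rceil$ fresh examples. If $H$ errs on fewer than $m$ of them, the check *passes*. Otherwise it returns the first $m$ mistakes and the observed error rate $\hat e$. Conditional on the number of errors, these mistakes are independent draws from $D$.

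If $m\ge C/(\alpha^2\delta)$, Chebyshev's inequality shows that with probability $1-\delta$:

- if the check passes, then $e\le\tau$;
- otherwise, $e\ge\tau/4$ and $|\hat e-e|\le\alpha e/16$.

Let $m_0=\mathrm{poly}(k)\,n$ be sufficiently large.

THE ALGORITHM

1. Set $H=\emptyset$ and run $\mathrm{Check}(H,\epsilon,m_0)$. If it passes, output $H$.
2. Otherwise, the returned mistakes are positive examples. Use half of them in Theorem 5. Use the other half in Lemma 12, and replace $H$ by the result.
3. For $j=\lceil\log_2(1/\epsilon)\rceil,\dots,2,1$, run $\mathrm{Check}(H,2^{j-1}\epsilon,j^4m_0)$. If it passes, keep $H$. Otherwise apply Theorem 6 and then Lemma 12, on separate halves of the mistakes, and replace $H$ by the result. Use failure probability $\delta_j=1/(100j^2)$ in each procedure.
4. Output $H$.

Any subroutine that exceeds its stated time bound is stopped.

**Confidence analysis:** Steps 1 and 2 use three procedures, each failing with probability at most $0.01$. Round $j$ uses three, each failing with probability at most $\delta_j$. The total is at most $0.03+3\sum_j\delta_j<0.1$.

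**Error analysis:** Assume that no procedure fails. If the algorithm stops in step 1, its error is at most $\epsilon$. Otherwise $\mu(P)\ge\epsilon/4$, and step 2 produces a hypothesis with error at most $3\alpha\mu(P)\le\mu(P)/(500k^2)$.

We claim that at the start of round $j$,
$$e\le\min\{2^j\epsilon,\ \mu(P)/(500k^2)\}.$$
This holds in the first round. If the check passes, then $e\le2^{j-1}\epsilon$. If it does not, then $e\ge\epsilon/4$ and Theorem 6 applies. The new error is then at most $2(e/8)+\alpha e\le e/2$. The claim follows by induction, and after round $1$ the error is at most $\epsilon$.

**Number of examples needed:** The checks draw a total of
$$O\Big(\frac{m_0}{\epsilon}\Big(1+\sum_{j\ge1}j^42^{-j}\Big)\Big)=\mathrm{poly}(k)\,\frac n\epsilon$$
examples.

**Running time:** Evaluating $H$ on one example takes $O(kn)$ operations, so the checks cost $\mathrm{poly}(k)\,n^2/\epsilon$. There are $O(\log(1/\epsilon))$ rounds, and $1/\delta_j=O(\log^2(2/\epsilon))$. Theorems 5 and 6 and Lemma 12 bound all other work by $n^2\log n\,(k\log(2/\epsilon))^{\mathrm{poly}(k)}$. Finally, $(\log(2/\epsilon))^A\le2A^A/\epsilon$ for $A\ge1$. This completes the proof of Theorem 1. $\blacksquare$

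## Appendix

**Proof of Fact 3.** (a) The slice of the ball above a point of $X$ is a ball of dimension $2\beta$ and squared radius $N\omega$. A uniform ball of dimension $d$ and radius $\rho$ has covariance $\rho^2I/(d+2)$ and sub-Gaussian constant $O(\rho/\sqrt d)$.

(b) The Gaussian has no rim. For the ball, the normalizing constant of the density $\omega^\beta$ on $X$ is at most $1$, and $\beta\ge n/4$. Both quantities are therefore at most $2^{-4n}(2\sqrt N)^k\le8^{-n}$.

(c) The area equals the density of $v\cdot x$ at $t$. For $t\le0$, this density is at most $1$ and the tail probability is at least $1/2$. For $t>0$, the hypothesis ensures that the logarithmic derivative of the density is $O(1+t)$ throughout $[t,\,t+1/(1+t)]$. Integrating over this interval gives the bound.

(d) Conditional on its component in $W^\perp$, the point is standard Gaussian in $W$, or uniform in a ball of radius at most $\sqrt{n+2}$. Since $\dim W\ge n/2$, these measures satisfy Cheeger's isoperimetric inequality with an absolute constant. In each slice, the probability of the rarer label is thus at most $C$ times the boundary area within the slice. Predict the more common label. By the coarea formula, facet $i$ contributes $A_i|\Pi_W\nu_i|$ to the average boundary area. $\blacksquare$

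**Minimizing (11).** Identify $V^+$ with $\mathbf R^d$, where $d\le5k$. Let $R=C\sqrt{\log(k/\epsilon)}$. The cube $[-R,R]^d$ holds all but $\alpha\epsilon/1000$ of the projected measure.

The projected density is a known constant, at most $1$, times $F(|z|^2)$. Here $F(t)=\exp(-t/2)$ or $F(t)=(1-t/(n+2))_+^{(n-d)/2}$. Put $j=d+\lceil\log_2(1/\epsilon)/8\rceil\le n/4$. The first $j$ derivatives of $F$ are bounded by $1$ on $[0,\infty)$.

By Jackson's theorem, for $\ell\ge2j$ we can construct a polynomial of degree $\ell$ that approximates $F$ on $[0,dR^2]$ to within $(CdR^2/\ell)^j$. With $\ell=\mathrm{poly}(k,\log(1/\epsilon))$, this gives a polynomial whose $L_1$ distance from the density on the cube is at most $\alpha\epsilon/1000$. Replace $\mu$ in (11) by integration of this polynomial over the cube. Up to a constant, the first term of (11) becomes the integral over $H'$ minus twice the integral over $H\cap H'$.

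Regard the $k(d+1)$ coefficients of $H'$ as variables. Partition their values by the signs of the following polynomials:

- the $k$ affine functions of $H'$, evaluated at each sampled mistake;
- all minors of the augmented matrix of the constraints of $H$, $H'$ and the cube.

On each part, $\hat D(H\triangle H')$ is constant. The two polytopes of integration have fixed face lattices, and their vertices are rational functions of the variables by Cramer's rule. Triangulate them, and subdivide the parts by the signs of the determinants of the simplices. On each resulting part, the objective is an explicit rational function of degree $2^{\mathrm{poly}(k)}\ell$.

For $s$ polynomials of degree at most $g$ in $v$ variables, one can list all realizable sign conditions, with a point in each, in $(sg)^{O(v)}$ arithmetic operations [4]. Use this to list the parts, and then to carry out a binary search for the minimum on each. Since $v=O(k^2)$, the total time is $(k\delta^{-1}\log(2/\epsilon))^{\mathrm{poly}(k)}$.

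The resulting coefficients are algebraic over the input. Scale the nonzero normals to unit length and approximate the coefficients to precision $\mathrm{poly}(\epsilon/k)$. This changes the true error by at most $\alpha\epsilon/16$, which is within the slack left in Lemma 12. $\blacksquare$
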